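\documentclass[onecolumn,notitlepage]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbB}{{\mathbb B}}
\newcommand{\bbT}{{\mathbb T}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Optimal Transport-based Coverage Control with Fixed Gains:\\ Universal Dynamics for Generic Targets on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
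In optimal transport-based coverage control (OTCC), each robot moves toward the centroid of its Laguerre cell while a weight update equalizes the masses of the cells. Inoue, Ito, and Yoshida, who introduced the method, gave conditions under which an equilibrium is Lyapunov stable. We show that these conditions are compatible with essentially arbitrary long-time behavior. Fix any positive gains and a generic (in the sense of Baire) positive continuous target density on an interval. For every inward-pointing flow on a ball and every accuracy, there are infinitely many swarm sizes $n$ for which the unique equilibrium is the global optimum and satisfies the stability conditions, and yet an open set of states is trapped in a region where an iterate of a return map approximates the time-one map of that flow. In particular, the swarm can be chaotic. The oscillations we construct are small compared with the distance between robots. If the stability conditions are not imposed, perturbations of the target that are small in $C^\alpha$ suffice, for every $\alpha<1$. This range is sharp near the optimum: for a positive $C^1$ target and large $n$, every trajectory that stays within distance $c/n$ of the optimum converges to it.
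\end{abstract}

\maketitle

\section{Introduction}

A basic task for a robot swarm is to spread out according to a prescribed density. The standard solution is the Voronoi tessellation-based coverage control (VTCC) of Cort\'es et al.~\cite{Cortes}. It decreases a cost function along every trajectory, so the swarm cannot oscillate persistently.

Inoue, Ito, and Yoshida~\cite{IIY} generalized the VTCC to the \emph{optimal transport-based coverage control (OTCC)}, which descends the Kantorovich dual function in the positions and simultaneously ascends it in the dual weights. Using saddle-point theory~\cite{Cherukuri}, they obtained a sufficient condition for Lyapunov stability and an explicit version of it in one dimension. It is natural to hope that much more is true on an interval. There the equilibrium is unique up to relabeling, and the transport cost is a strictly convex quadratic function of the ordered positions.

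Later convergence results treat the two halves of the method separately. Lloyd's algorithm and its continuous-time version have been analyzed with weights that are optimal at every instant~\cite{MSS,PCP,Machado}, and dual ascent has been analyzed with both measures fixed~\cite{GK}. On the negative side, the closest result known to us is a Hopf bifurcation in a different coverage problem, which has adversarial agents~\cite{ZPS}.

In this study, we show that the fully cooperative OTCC on an interval can imitate any flow. Results of this type go back to Smale's theorem on competing species~\cite{Smale}. They are known for parabolic equations~\cite{Polacik,DP}, for reaction--diffusion and coupled oscillator systems~\cite{Vakulenko}, and for learning in matrix games~\cite{AFP}. We follow Pol\'a\v{c}ik's strategy of first creating neutral modes and then prescribing the nonlinearity on them. The idea that one generic system can display all dynamics comes from \cite{BD,Turaev}. The difficulty here is that the controller, its gains, and its nearest-neighbor coupling are all fixed, and only one function of one variable may be slightly perturbed.

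For arbitrary fixed positive gains, our contributions are as follows:
\begin{itemize}
\item For every sufficiently large swarm, a given smooth positive target on an interval can be perturbed so that the OTCC simulates a given flow in a trapping region. The perturbation is small in $C^\alpha$ for a given $\alpha<1$. With a perturbation that is small in $C^0$, the stability conditions of \cite{IIY} can be met as well (Theorem~\ref{thm:main}).
\item A single generic target simulates all flows as the number of robots varies (Theorem~\ref{thm:generic}).
\item The trapping regions of Theorem~\ref{thm:main}(a) lie within distance $\delta/n$ of the optimum. For positive $C^1$ targets, small $\delta$, and large $n$, no such region exists (Theorem~\ref{thm:stable}).
\item In every dimension and every convex workspace, each flow is simulated for some smooth positive target (Proposition~\ref{prop:highd}).
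\end{itemize}

\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\bbB^\nu$ for the closed unit ball of $\bbR^\nu$, $\bbT=\bbR/2\pi\mathbb Z$, and $\ii=\sqrt{-1}$. The transpose is $u^\top$ and the conjugate transpose is $u^\dagger$. A density has integral one, and smooth means $C^\infty$. Polynomials on $\bbC^q$ are polynomials in $z$ and $\bar z$. A function of size $O(\varepsilon)$ whose derivative is $O(\varepsilon/\sigma)$, with $\sigma\le1$, has H\"older norm $\|\cdot\|_{C^\alpha}=O(\varepsilon\sigma^{-\alpha})$.

\section{Review of Optimal Transport-based Coverage Control}

This section recalls the controller and rewrites it for an interval. Let $\rho$ be a positive continuous density on a compact convex workspace in $\bbR^d$ with nonempty interior. For positions $x_i$ and weights $\phi_i$, $1\le i\le n$, the dual function is
\begin{align}
F(x,\phi)=\frac1n\sum_i\phi_i+\int\min_i\Big\{\frac12\|x_i-y\|^2-\phi_i\Big\}\rho(y)\dd y,
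\end{align}
and $W(x)=\max_\phi F(x,\phi)$ is the optimal transport cost between $\frac1n\sum_i\delta_{x_i}$ and $\rho$. The Laguerre cell of robot $i$ is the set where $i$ attains the minimum. Let $a_i$ and $b_i$ be its mass and centroid. Then $\nabla_{x_i}F=a_i(x_i-b_i)$ and $\partial_{\phi_i}F=1/n-a_i$.

\begin{definition}[OTCC~\cite{IIY}]
Let $k,k'>0$ be the gains of the positions and the weights, and let $\gamma=k'/k$. After rescaling time by $k$, the OTCC is
\begin{align}\label{eq:otcc}
\dot x_i=b_i-x_i,\qquad \dot\phi_i=\gamma\Big(\frac1n-a_i\Big).
\end{align}
Its states are the pairs $(x,\phi)$ with distinct positions, $\sum_i\phi_i=0$, and $a_i>0$ for all $i$.
\end{definition}

Except in Proposition~\ref{prop:highd}, the workspace is $[0,1]$ and $x_1<\dots<x_n$. Rescaling the workspace only changes $\gamma$. The cells are then intervals $[s_{i-1},s_i]$ with $0=s_0<\dots<s_n=1$, where
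\begin{align}\label{eq:boundary}
\phi_{j+1}-\phi_j=\tfrac12(x_{j+1}-s_j)^2-\tfrac12(x_j-s_j)^2,\qquad 1\le j\le n-1 .
\end{align}
We use $(x,s)$ as coordinates. Differentiating \eqref{eq:boundary} gives
\begin{align}\label{eq:xs}
\dot x_i=b_i-x_i,\qquad
(x_{j+1}-x_j)\dot s_j=(s_j-x_j)\dot x_j+(x_{j+1}-s_j)\dot x_{j+1}+\gamma(a_{j+1}-a_j).
\end{align}
This vector field involves $\rho$ only through the integrals of $\rho$ and $y\rho$ over the cells. It is therefore $C^1$, and on compact sets it depends continuously in $C^1$ on $\rho\in C^0$.

Let $Q$ be the quantile function of $\rho$. The only equilibrium has $s_j^*=Q(j/n)$, and $x_i^*$ is the centroid of $[s^*_{i-1},s^*_i]$. Since optimal transport on the line is monotone,
\begin{align}\label{eq:W}
W(x)=W(x^*)+\frac1{2n}\|x-x^*\|^2 ,
\end{align}
so the equilibrium is the global optimum. We set
\begin{gather*}
\Delta_i^-=x_i^*-s_{i-1}^*,\qquad \Delta_i^+=s_i^*-x_i^*,\qquad \Delta_i=\Delta_i^-+\Delta_i^+,\qquad g_j=\Delta_j^++\Delta_{j+1}^-,\\
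\rho_j=\rho(s_j^*),\qquad \mu_j=g_j/\rho_j,\qquad \tilde\mu_j=n(\Delta_j\Delta_j^++\Delta_{j+1}\Delta_{j+1}^-).
\end{gather*}
Vectors $m\in\bbR^{n-1}$ are extended by $m_0=m_n=0$. Define $(Em)_i=m_i-m_{i-1}$ and $(Bm)_i=\Delta_i^+m_i+\Delta_i^-m_{i-1}$ for $1\le i\le n$. Let $L=E^\top E$, $M=\diag(\mu_j)$, and
\begin{align}\label{eq:C}
C\coloneqq M+\gamma L-nB^\top B=\gamma L+E^\top\diag(n\Delta_i^-\Delta_i^+)E+\diag(\mu_j-\tilde\mu_j).
\end{align}
The equality follows from $(Bm)_i^2=\Delta_i(\Delta_i^+m_i^2+\Delta_i^-m_{i-1}^2)-\Delta_i^-\Delta_i^+(Em)_i^2$. The smallest eigenvalue of $L$ is $4\sin^2(\pi/2n)\ge4/n^2$. With $\hat m_j=\int_{s_j^*}^{s_j}\rho\dd y$ and $\hat p_j=\int_{s_j^*}^{s_j}(y-s_j^*)\rho\dd y$, we have the exact identities
\begin{align}\label{eq:exact}
a_i=\frac1n+(E\hat m)_i,\qquad a_i(b_i-x_i^*)=(B\hat m)_i+(E\hat p)_i .
\end{align}

\begin{proposition}\label{prop:linear}
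In the variables $v=x-x^*$ and $m_j=\rho_j(s_j-s_j^*)$, the linearization of \eqref{eq:xs} is
\begin{align}\label{eq:linear}
\dot v=-v+nBm,\qquad M\dot m=B^\top\dot v-\gamma Lm .
\end{align}
Its characteristic polynomial is a constant multiple of $(\lambda+1)\det P(\lambda)$, where $P(\lambda)=\lambda^2M+\lambda C+\gamma L$. If $C$ is positive definite, the equilibrium is exponentially stable.
\end{proposition}
\begin{proof}
Equations \eqref{eq:xs} and \eqref{eq:exact} give \eqref{eq:linear}. The vector $\Psi=Mm-B^\top v$ satisfies $M\dot m=\Psi-Cm$ and $\dot\Psi=-\gamma Lm$, which gives the factor $\det P$. Since $B$ is injective, the map $(v,m)\mapsto(\Psi,m)$ is onto and its kernel is a line, on which $\dot v=-v$. If $P(\lambda)u=0$ with $u\neq0$, then $\lambda$ solves the quadratic equation $u^\dagger P(\lambda)u=0$. When $C$ is positive definite its coefficients are positive, so $\re\lambda<0$.
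\end{proof}

In this notation, the stability condition of \cite[Theorem 2]{IIY} is
\begin{align}\label{eq:IIY}
h_i\coloneqq2n\left[\Delta_i^+\rho_i\frac{\max(\Delta_i^+,\Delta_{i+1}^-)}{g_i}+\Delta_i^-\rho_{i-1}\frac{\max(\Delta_{i-1}^+,\Delta_i^-)}{g_{i-1}}\right]<1\quad\text{for all }i,
\end{align}
where the terms with $\rho_0$ and $\rho_n$ are omitted. (We read their $x_{ij},x_{ij}^+,\phi_{ij}$ without the printed factors $1/2$, so that $\rho$ is evaluated at the cell boundary as in their proof.) At the equilibrium, $\nabla_x^2F=I/n-BM^{-1}B^\top$, and the nonnegative matrix $BM^{-1}B^\top$ has row sums at most $h_i/n$. Thus \eqref{eq:IIY} makes $\nabla_x^2F$ positive definite near the equilibrium, which is the hypothesis of \cite[Theorem 1]{IIY}. It also makes $M-nB^\top B$, and hence $C$, positive definite, so the stability is exponential.

\section{Construction of Universal Dynamics}

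This section states and proves the main results. A \emph{model} is a smooth vector field $f$ on $\bbB^\nu$, with $\nu$ odd, such that $\xi^\top f(\xi)<0$ on the boundary. We write $f^1$ for its time-one map. An inward-pointing field in even dimension becomes a model when a strongly contracting coordinate is appended.

\begin{definition}[Simulation]\label{def:sim}
The OTCC \emph{simulates $f$ with accuracy $\delta$} if its state space contains a smoothly embedded tube $\bbT\times\bbB^\nu\times\bbB^{\nu'}$ of full dimension, with coordinates $(\theta,\xi,\eta)$, such that:
\begin{enumerate}
\item[(i)] $\dot\theta>0$ in the tube, $\xi^\top\dot\xi<0$ where $\|\xi\|=1$, and $\eta^\top\dot\eta<0$ where $\|\eta\|=1$;
\item[(ii)] some iterate $\Pi^N$ of the first-return map of $\{\theta=0\}$ is at $C^1$ distance less than $\delta$ from $(\xi,\eta)\mapsto(f^1(\xi),0)$.
\end{enumerate}
\end{definition}

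By (i), a trajectory that enters the tube never leaves it and never converges. Both conditions persist under $C^1$-small changes of the vector field, and hence under $C^0$-small changes of $\rho$. Let $\calN_c$ be the set of states with $|x_i-x_i^*|\le c/n$ and $|s_j-s_j^*|\le c/n$ for all $i,j$.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$, $\alpha\in(0,1)$, a smooth positive density $\rho^\circ$ on $[0,1]$, a model $f$, and $\delta>0$. For every sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(a)] There is a smooth positive density $\rho$ with $\|\rho-\rho^\circ\|_{C^\alpha}<\delta$ for which the OTCC with $n$ robots simulates $f$ with accuracy $\delta$, in a tube contained in $\calN_\delta$.
\item[(b)] There is a smooth positive density $\rho$ with $\|\rho-\rho^\circ\|_{C^0}<\delta$ for which the OTCC with $n$ robots simulates $f$ with accuracy $\delta$ and satisfies \eqref{eq:IIY}.
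\end{enumerate}
\end{theorem}

For $0\le\alpha<1$, let $\calP^\alpha$ be the set of positive densities in the closure of $C^\infty[0,1]$ in $C^\alpha[0,1]$. It is a Baire space, and $\calP^0$ consists of all positive continuous densities.

\begin{theorem}\label{thm:generic}
Fix $\gamma>0$ and $\alpha\in[0,1)$. Every $\rho$ in a residual subset of $\calP^\alpha$ has the following property: for every model $f$ and every $\delta>0$, there are infinitely many $n$ for which the OTCC with $n$ robots simulates $f$ with accuracy $\delta$. If $\alpha=0$, these $n$ can be chosen so that \eqref{eq:IIY} also holds.
\end{theorem}

We prove Theorem~\ref{thm:main} with the aid of four propositions. The idea is that \eqref{eq:linear} behaves for large $n$ like a weakly damped string. The large-scale shape of $\rho$ sets the frequencies, the values $\rho_j$ set the damping, and the shape of $\rho$ very near $s_j^*$ sets the nonlinearity.

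To adjust these separately, call $\chi\in C_c^\infty(\bbR)$ \emph{neutral} if $\chi$ and $y\chi$ have zero integral on each of the two half-lines. Every smooth function on a compact interval extends to a neutral function. Adding a multiple of $\chi((y-s_j^*)/\sigma)$ to $\rho$ leaves $s^*$ and $x^*$ unchanged, as long as its support lies in the two adjacent cells.

The string associated with a smooth positive density is
\begin{align}\label{eq:string}
-\varphi''=\Omega^2w\varphi\quad\text{on }[0,1],\qquad\varphi(0)=\varphi(1)=0,\qquad w\coloneqq(Q')^2 .
\end{align}
Its frequencies $0<\Omega_1<\Omega_2<\cdots$ are simple. We normalize the eigenfunctions by $\int(\varphi_p')^2=1$, so that $\int w\varphi_p^2=\Omega_p^{-2}$.

\begin{proposition}\label{prop:background}
Given $\rho^\circ,\alpha,\delta$ and $q\ge1$, there are a closed cube $\calK\subset\bbR^q$ with center $\Omega^\circ\in\mathbb Q^q$, an open interval $J\subset(0,1)$, and a smooth family $(\rho^\beta)_{\beta\in\calK}$ of smooth positive densities such that $\|\rho^\beta-\rho^\circ\|_{C^\alpha}<\delta/2$, the first $q$ frequencies of $\rho^\beta$ are $\beta_1,\dots,\beta_q$, and $w$ equals a fixed constant $w_0$ on $J$.
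\end{proposition}
\begin{proof}
Using a cutoff of width $\sigma$, make $\rho^\circ$ constant near $1/2$ and renormalize. This changes it by $O(\sigma^{1-\alpha})$ in $C^\alpha$. Now $Q'$ is constant on two disjoint open intervals $J$ and $J'$. Perturb $Q'$ by $g\in C_c^\infty(J')$ with $\int g=0$. The first variation of $\Omega_p^{-2}$ is $2\int Q'g\varphi_p^2$. On $J'$ the $\varphi_p$ are nonzero sinusoids with distinct frequencies, so $1,\varphi_1^2,\dots,\varphi_q^2$ are linearly independent there. Hence $g\mapsto(\Omega_1,\dots,\Omega_q)$ is a local diffeomorphism at $0$ on a suitable $q$-dimensional space of perturbations. We take a small cube with rational center in the image of a small neighborhood of $0$.
\end{proof}

The next statement is a classical tool of inverse spectral theory (see \cite{PT} for Schr\"odinger operators).

\begin{proposition}\label{prop:dual}
For each $p$ there is a smooth function $\Theta_p$, depending continuously on $\beta$, such that $\int\Theta_p\varphi_{p}^2=1$ and $\int\Theta_p\varphi_{p'}^2=0$ for all $p'\ne p$.
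\end{proposition}
\begin{proof}
Write $\varphi=\varphi_p$, $\psi=\varphi_{p'}$, and $[\varphi,\psi]=\varphi\psi'-\varphi'\psi$. Let $\vartheta$ solve $-\vartheta''=\Omega_p^2w\vartheta$ with $\vartheta(0)=1$ and $\vartheta'(0)=0$. For $\Theta=-2w(\varphi\vartheta)'-w'\varphi\vartheta$, integration by parts gives
\begin{align*}
\int\Theta\psi^2=\int w\psi\big(\vartheta[\varphi,\psi]+\varphi[\vartheta,\psi]\big).
\end{align*}
If $p'\ne p$, the integrand is the derivative of $[\varphi,\psi][\vartheta,\psi]/(\Omega_p^2-\Omega_{p'}^2)$, which vanishes at both endpoints. If $p'=p$, the integral is $\varphi'(0)\Omega_p^{-2}\ne0$, and we divide $\Theta$ by this number.
\end{proof}

We now cancel the damping of exactly $q$ modes.

\begin{proposition}\label{prop:spectrum}
Fix an integer $D\ge2$. For every large $n$, there are $\beta\in\calK$ and a smooth positive density $\rho$, with the same $s^*$ and $x^*$ as $\rho^\beta$, such that $\|\rho-\rho^\beta\|_{C^\alpha}=O(n^{\alpha-1})$ and the following hold with $\kappa=\sqrt{\gamma/n}$.
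\begin{enumerate}
\item[(i)] The numbers $\lambda_p=\ii\kappa\Omega_p^\circ$ $(1\le p\le q)$ and their conjugates are simple roots of $\det P$. All other roots have negative real part.
\item[(ii)] If $u_p$ denotes a nonzero null vector of $P(\lambda_p)$, then no entry of $u_1$ vanishes.
\item[(iii)] We have $\mu_j=\tilde\mu_j$ on a set $I_n$ of $(2D+1)^{2q}$ consecutive indices $j$ with $(j\pm1)/n\in J$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose a set $I_n$ of indices as in (iii). For $(\beta,\beta')\in\calK\times[0,2]^q$, let $V=-\sum_{p\le q}\beta_p'\Theta_p$. Put $V_j=0$ for $j\in I_n$ and $V_j=V(j/n)$ otherwise. We keep the equilibrium of $\rho^\beta$ and prescribe
\begin{align}\label{eq:mu}
\mu_j=\tilde\mu_j+\gamma V_j/n^2 .
\end{align}
All estimates below are uniform in $(\beta,\beta')$, and $Q,w,\Omega_p,\varphi_p$ refer to $\rho^\beta$. Since $n\Delta_i^\pm=\frac12Q'(i/n)+O(1/n)$, we have $n\mu_j=w(j/n)+O(1/n)$ and $g_j/\mu_j=\rho^\beta(s_j^*)+O(1/n)$. We can therefore realize \eqref{eq:mu} by adding disjoint neutral bumps of height $O(1/n)$ and width of order $1/n$. Their sum has $C^\alpha$ norm $O(n^{\alpha-1})$.

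\emph{The limit $n\to\infty$.}
Let $T=n^{-1}L^{-1/2}ML^{-1/2}$ and $S=\gamma^{-1}L^{-1/2}CL^{-1/2}$. By \eqref{eq:C} and \eqref{eq:mu},
\begin{align*}
S=I+(n^2L)^{-1/2}\diag(V_j)(n^2L)^{-1/2}+S',
\end{align*}
where $S'$ is positive semidefinite with norm $O(1/n)$. Hence $S$ is bounded, and $S\ge I-KT$ for a constant $K>0$.

The matrix $T$ is similar to $(n^2L)^{-1}(nM)$. The entries of $(n^2L)^{-1}$ are $n^{-1}G(j/n,j'/n)$, where $G(y,y')=\min(y,y')-yy'$ is the Dirichlet Green function. Acting on step functions, $(nM)^{1/2}(n^2L)^{-1}(nM)^{1/2}$ thus converges in operator norm to the operator on $L^2$ with kernel $w(y)^{1/2}G(y,y')w(y')^{1/2}$. The eigenvalues $\Omega_p^{-2}$ of this operator are simple. For each fixed $p$, the $p$-th largest eigenvalue of $T$ therefore tends to $\Omega_p^{-2}$. For its unit eigenvector $e_p$, the step function $\sqrt n\,(n^2L)^{-1/2}e_p$ tends in $L^2$ to $\varphi_p$, up to sign. Setting $\beta_p'=0$ for $p>q$, we obtain from Proposition~\ref{prop:dual}
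\begin{align}\label{eq:Slimit}
e_p^\top Se_p\to1+\int V\varphi_p^2=1-\beta_p' .
\end{align}

\emph{Proof of (i).}
We have $P(\kappa/\tau)=\gamma\tau^{-2}L^{1/2}(\tau^2+\kappa\tau S+T)L^{1/2}$. Moreover, $\det(\tau^2+\kappa\tau S+T)$ is the characteristic polynomial of
\begin{align*}
\begin{pmatrix}0&T^{1/2}\\-T^{1/2}&-\kappa S\end{pmatrix},
\end{align*}
which is within $O(\kappa)$ of a skew-symmetric matrix. By the Bauer--Fike theorem~\cite{HJ} and continuity of the spectrum, for each fixed $p$ it has exactly one eigenvalue $\tau_p$ near $-\ii/\Omega_p$. This eigenvalue is simple, is continuous in $(\beta,\beta')$, and tends to $-\ii/\Omega_p$. Also, there is $p_0$ independent of $n$ such that every eigenvalue with $|\tau|^2\ge1/K$ is $\tau_p$ or $\bar\tau_p$ for some $p\le p_0$.

If $e$ is a unit null vector of $\tau^2+\kappa\tau S+T$, then
\begin{align}\label{eq:quadratic}
\tau^2+\kappa\tau\,e^\dagger Se+e^\dagger Te=0 .
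\end{align}
For nonreal $\tau$, this gives $2\re\tau=-\kappa\,e^\dagger Se$ and $|\tau|^2=e^\dagger Te$. For $\tau=\tau_p$ we have $(T-\Omega_p^{-2})e\to0$, so $e-e_p\to0$ for a suitable phase of $e$. By \eqref{eq:Slimit}, $2\kappa^{-1}\re\tau_p\to\beta_p'-1$. Consequently, the continuous map
\begin{align*}
(\beta,\beta')\mapsto\big(|\tau_p|^{-1}-\Omega_p^\circ,\ 2\kappa^{-1}\re\tau_p\big)_{p\le q}
\end{align*}
converges uniformly to $(\beta_p-\Omega_p^\circ,\ \beta_p'-1)_{p\le q}$. For large $n$, each component has opposite signs on the corresponding pair of opposite faces of $\calK\times[0,2]^q$. The Poincar\'e--Miranda theorem gives a zero, which we fix. There $\kappa/\tau_p=\lambda_p$ for $p\le q$.

Suppose that an eigenvalue $\tau$ has $\re\tau\ge0$. Then \eqref{eq:quadratic} forces $e^\dagger Se\le0$, and so $e^\dagger Te\ge1/K$. For large $n$ the discriminant of \eqref{eq:quadratic} is then negative, so $|\tau|^2\ge1/K$. Thus $\tau$ is $\tau_p$ or $\bar\tau_p$ with $p\le p_0$. Since $\re\tau_p<0$ for $q<p\le p_0$, we conclude that $p\le q$.

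\emph{Proof of (ii).}
For imaginary $\lambda$, the tridiagonal matrix $P(\lambda)$ has off-diagonal entries with real part $-\gamma$. A nonzero null vector, extended by zero at $0$ and $n$, therefore has no two consecutive zeros. If $u_{1j}=0$, the parts of $u_1$ on the two sides of $j$ are both nonzero, and the form $u^\dagger P(\lambda_1)u$ vanishes on their span. Its real part is $u^\dagger(\gamma L-|\lambda_1|^2M)u$. So the Rayleigh quotient of $T$ equals $|\tau_1|^2$ on a two-dimensional space, and the second eigenvalue of $T$ is at least $|\tau_1|^2$. For large $n$ this contradicts $\Omega_2>\Omega_1$.
\end{proof}

The following proposition shows that the cell boundaries observe the $q$ modes from sufficiently many directions. Its last step is the standard spanning criterion for ridge functions~\cite{LP}.

\begin{proposition}\label{prop:span}
In the setting of Proposition~\ref{prop:spectrum}, let $\ell_j(z)=2\re\sum_{p\le q}u_{pj}z_p$ for $z\in\bbC^q$. For large $n$ and each $r\le D$, the powers $\ell_j^r$ span the real homogeneous polynomials of degree $r$ on $\bbC^q$.
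\end{proposition}
\begin{proof}
In this proof $p$ ranges over $\pm1,\dots,\pm q$, with $\Omega^\circ_{-p}=-\Omega_p^\circ$, $\lambda_{-p}=\bar\lambda_p$, $u_{-p}=\bar u_p$, and $z_{-p}=\bar z_p$. For $j\in I_n$ we have $\mu_j=\tilde\mu_j=w_0/n$, and $n\Delta_i^-\Delta_i^+=w_0/(4n)$ in both adjacent cells. For any null vector $U$ of $P(\lambda)$, row $j$ therefore reads $U_{j+1}+U_{j-1}=2U_j\cosh\Gamma_n(\lambda)$, where
\begin{align*}
\Gamma_n(\lambda)=2\arsinh\left(\frac\lambda2\sqrt{\frac{w_0}{n\gamma(1+\lambda)+w_0\lambda/4}}\right).
\end{align*}
The holomorphic functions $\sqrt{n\gamma/w_0}\,\Gamma_n$ vanish at $0$ and converge uniformly on $|\lambda|\le1/2$ to $\lambda(1+\lambda)^{-1/2}=\sum_{l\ge1}t_l\lambda^l$. Every coefficient $t_l$ is nonzero.

Let $(e_p)$ be a nonzero integer vector with $|e_p|\le2D$. The numbers $\Omega_p^\circ$ are distinct and nonzero, so by the Vandermonde determinant there is a least $l\in\{1,\dots,2q\}$ with $\sum_pe_p(\Omega_p^\circ)^l\ne0$. Since $\lambda_p=\ii\kappa\Omega_p^\circ$ exactly, the lower Taylor terms cancel, and
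\begin{align*}
\sqrt{n\gamma/w_0}\sum_pe_p\Gamma_n(\lambda_p)=(\ii\kappa)^l\Big(t_l\sum_pe_p(\Omega_p^\circ)^l+o(1)\Big).
\end{align*}
Thus $\sum_pe_p\Gamma_n(\lambda_p)$ is nonzero for large $n$, and it tends to zero. With $\zeta_p=\exp\Gamma_n(\lambda_p)$, it follows that the products $\prod_p\zeta_p^{e_p}$ with $|e_p|\le D$ are pairwise distinct. In particular $\zeta_p\ne\zeta_p^{-1}$, and so
\begin{align*}
u_{pj}=A_p\zeta_p^j+A_p'\zeta_p^{-j}\quad(j\in I_n).
\end{align*}
Here $(A_p,A_p')\ne(0,0)$, because $u_p$ has no two consecutive zeros.

Suppose that a holomorphic polynomial $H$ of degree at most $D$ in $2q$ variables vanishes at $(u_{pj})_p$ for every $j\in I_n$. The Laurent polynomial $H((A_pX_p+A_p'X_p^{-1})_p)$ has at most $|I_n|$ terms and vanishes at $X=(\zeta_p^j)_p$ for $|I_n|$ consecutive values of $j$. By the Vandermonde determinant again, it is identically zero. Each map $X\mapsto A_pX+A_p'X^{-1}$ has open image, so $H=0$.

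Finally, let a complex linear functional $\mathcal L$ on homogeneous polynomials of degree $r$ annihilate every $\ell_j^r$. Then $H(U)=\mathcal L((\sum_pU_pz_p)^r)$ vanishes at all the points $(u_{pj})_p$. Hence $H=0$ and $\mathcal L=0$. The $\ell_j^r$ therefore span over $\bbC$, and taking real parts completes the proof.
\end{proof}

We can now assemble the construction.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1: a polynomial version of the model.}
Write $\nu=2q-1$ and apply Proposition~\ref{prop:background}. The vector $\Omega^\circ$ is proportional to a vector of distinct positive integers $(k_1,\dots,k_q)$ with greatest common divisor one. The circle action $R_\theta z=(e^{\ii k_p\theta}z_p)_p$ is free near $(1,\dots,1)$. A small disc through this point, transverse to its orbit, thus sweeps out an embedded copy of $\bbT\times\bbB^\nu$ in $\{z_1\ne0\}$, on which the action translates $\theta$.

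Approximate the field $(\dot\theta,\dot\xi)=(0,f(\xi))$ on this set in $C^1$ by a polynomial field, and average over the action. We obtain a polynomial field $Z$ on $\bbC^q$ that commutes with $R_\theta$. Its $\xi$-component $\tilde f(\xi)$ does not depend on $\theta$. If the approximation is fine enough, $\tilde f$ is a model and $\|\tilde f^1-f^1\|_{C^1}<\delta/2$.

Set $D=\deg Z+1$, which does not depend on $n$. Fix a large $n$ and the density $\rho$ given by Propositions~\ref{prop:spectrum} and \ref{prop:span}, and define $\omega>0$ by $\lambda_p=\ii\omega k_p$. From now on, constants may depend on $n$.

\emph{Step 2: inserting a nonlinearity.}
Let $U_1,\dots,U_{n-1}$ be real polynomials with $U_j(0)=0$, to be chosen in Step 3. Let $\chi_j$ be neutral and equal to $\rho_jU_j'(\rho_jy)$ on a large interval. For small $\varepsilon>0$, set
\begin{align*}
\sigma=\varepsilon^{2/(1+\alpha)},\qquad\rho_\varepsilon(y)=\rho(y)+\varepsilon\sum_j\chi_j\Big(\frac{y-s_j^*}\sigma\Big).
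\end{align*}
Then $\sigma=o(\varepsilon)$ and $\|\rho_\varepsilon-\rho\|_{C^\alpha}=O(\varepsilon\sigma^{-\alpha})\to0$.

Rescale the state by $x=x^*+\sigma v$ and $s_j=s_j^*+\sigma m_j/\rho_j$. All errors below are measured in $C^1$ on a fixed bounded set of rescaled states, and the large interval above is chosen to cover this set. For the density $\rho_\varepsilon$ we have $\hat m=\sigma\tilde m+O(\sigma^2)$ and $\hat p=O(\sigma^2)$, where $\tilde m_j=m_j+\varepsilon U_j(m_j)$. By \eqref{eq:xs} and \eqref{eq:exact},
\begin{align}\label{eq:lure}
\dot v=-v+nB\tilde m+O(\sigma),\qquad M\dot m=-B^\top v+(M-C)\tilde m+O(\sigma),
\end{align}
where $B,M,C$ are the matrices of $\rho$.

The eigenvector of \eqref{eq:linear} for $\lambda_p$ is $(nBu_p/(1+\lambda_p),u_p)$. Let $z_p$ be the corresponding spectral coordinate. Write the component of $(v,m)$ in the stable subspace as $\sqrt\varepsilon\,\eta$, in linear coordinates in which the stable matrix $A$ satisfies $\eta^\top A\eta\le-c\|\eta\|^2$ with $c>0$. Then $m_j=\ell_j(z)+O(\sqrt\varepsilon)$ for bounded $\eta$.

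Since $P(\lambda_p)$ is symmetric, $u_p^\top P(\lambda_p)=0$. Together with \eqref{eq:lure}, this shows that $\hat z_p=u_p^\top((1+\lambda_p)Mm-B^\top v)$ satisfies
\begin{align*}
\dot{\hat z}_p=\lambda_p\hat z_p+\lambda_p(1+\lambda_p)u_p^\top M(\tilde m-m)+O(\sigma).
\end{align*}
In particular $\hat z_p$ is a left eigenvector of \eqref{eq:linear}. As $\lambda_p$ is simple, it is a nonzero multiple of $z_p$. Hence there are constants $c_p\ne0$, independent of the $U_j$, such that
\begin{align}\label{eq:modal}
\dot z_p=\ii\omega k_pz_p+\varepsilon c_p\frac{\partial\Phi}{\partial z_p}(z)+o(\varepsilon),\qquad\dot\eta=A\eta+o(1),\qquad\Phi(z)\coloneqq\sum_j\mu_j\int_0^{\ell_j(z)}U_j .
\end{align}
These errors are $C^1$ errors in the variables $(z,\eta)$.

\emph{Step 3: choosing the nonlinearity.}
By Proposition~\ref{prop:span}, $\Phi$ can be any real polynomial whose terms have degrees between $2$ and $D$. Give $z_p$ the weight $k_p$ and $\bar z_p$ the weight $-k_p$. Since $Z$ commutes with $R_\theta$, every monomial of its component $Z_p$ has weight $k_p$, and so has degree at least one. Let $\Phi_p$ be the termwise antiderivative of $Z_p/c_p$ with respect to $z_p$. It has weight $2k_p$. We take
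\begin{align*}
\Phi=\sum_{p\le q}\big(\Phi_p+\overline{\Phi_p}\big).
\end{align*}
The other terms of $c_p\,\partial\Phi/\partial z_p$, apart from $Z_p$, have weights $2k_{p'}-k_p$ with $p'\ne p$, or $-2k_{p'}-k_p$. None of these equals $k_p$.

We remove these terms by first-order averaging. For each such term $Y$, of weight $k_Y$, subtract $\varepsilon Y(z)/(\ii\omega(k_Y-k_p))$ from $z_p$. In the new coordinates, \eqref{eq:modal} becomes $\dot z_p=\ii\omega k_pz_p+\varepsilon Z_p(z)+o(\varepsilon)$. In the coordinates of Step 1, this reads
\begin{align}\label{eq:normal}
\dot\theta=\omega+O(\varepsilon),\qquad\dot\xi=\varepsilon\big(\tilde f(\xi)+o(1)\big),\qquad\dot\eta=A\eta+o(1).
\end{align}

\emph{Step 4: the return map.}
For small $\varepsilon$, \eqref{eq:normal} gives Definition~\ref{def:sim}(i). Take $\varepsilon=\omega/(2\pi N)$ with a large integer $N$, and use $\theta/(2\pi N)$ as time. Then $\Pi^N$ is the time-one map of
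\begin{align*}
\xi'=\tilde f(\xi)+o(1),\qquad\varepsilon\eta'=A\eta+o(1),
\end{align*}
with errors small in $C^1$ with respect to $(\xi,\eta)$, uniformly in time. Gronwall's inequality gives $\xi(1)=\tilde f^1(\xi(0))+o(1)$ and $\eta(1)=o(1)$. A tangent vector $(X,Y)$ of initial length one satisfies
\begin{align*}
X'=D\tilde f(\xi)X+o(1)(\|X\|+\|Y\|),\qquad\varepsilon\|Y\|'\le-\tfrac c2\|Y\|+o(1)\|X\| .
\end{align*}
Hence $\max(\|X\|,\|Y\|)$ stays bounded, $Y(1)=o(1)$, and $X(1)=D\tilde f^1X(0)+o(1)$. This proves Definition~\ref{def:sim}(ii) for large $N$. In the original variables the tube is within $O(\sigma)$ of the equilibrium, so it lies in $\calN_\delta$. The density $\rho_\varepsilon$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $\delta<\min\rho^\circ$. Fix a neutral $\chi$ with $\chi(0)=1$ and a number $c_0>0$ with $c_0\|\chi\|_{C^0}<\delta/2$. Carry out the construction in (a) with $\delta/2$ in place of $\delta$.

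In the tube, over a time interval of length $2\pi/\omega$, we have $m_j(t)=\ell_j(R_{\omega t}z(0))+o(1)$. The coefficient of $e^{\ii\omega k_1t}$ in the main term is $u_{1j}z_1(0)$, which is bounded away from zero by Proposition~\ref{prop:spectrum}(ii). So for small $\varepsilon$, the oscillation of each $s_j$ over such an interval is bounded below, uniformly in the tube.

This property and Definition~\ref{def:sim} persist when the density is replaced by a sufficiently close positive polynomial density. Denote the latter by $\rho$ and its equilibrium by $(x^*,s^*)$. The trajectories are now analytic in time and no $s_j(t)$ is constant. Hence $s_j(t)=s_j^*$ holds only at isolated times.

Consider the densities
\begin{align*}
\rho(y)-c_0\sum_j\chi\Big(\frac{y-s_j^*}{\sigma'}\Big),\qquad\sigma'\to0 .
\end{align*}
They are positive, lie within $\delta$ of $\rho^\circ$, and have the same equilibrium as $\rho$. Their vector fields converge uniformly on the tube to that of $\rho$, so Definition~\ref{def:sim}(i) persists. Their Jacobians are uniformly bounded and converge locally uniformly away from the hyperplanes $s_j=s_j^*$.

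For any convergent sequence of initial states, the trajectories thus converge uniformly on bounded intervals. The coefficients of the variational equations converge boundedly and almost everywhere in time, and hence in $L^1$. The same holds with $\theta$ as time. By Gronwall's inequality and compactness of the section, $\Pi^N$ converges in $C^1$. So Definition~\ref{def:sim}(ii) persists for small $\sigma'$.

It remains to check \eqref{eq:IIY}. Let $Q$ be the quantile function of $\rho^\beta$. If $\varepsilon$ and the polynomial approximation are fine enough for each $n$, then as $n\to\infty$ the final density has $n\Delta_i^\pm=\frac12Q'(i/n)+o(1)$ and $\rho_j=1/Q'(j/n)-c_0+o(1)$, uniformly in $i$ and $j$. Therefore $h_i\le1-c_0Q'(i/n)+o(1)<1$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $f$ be a polynomial model with rational coefficients, and let $l\ge1$ be an integer. Consider the densities for which the OTCC simulates $f$ with accuracy $1/l$ for some $n\ge l$. If $\alpha=0$, also require \eqref{eq:IIY} for this $n$. This set is open in $\calP^\alpha$, and it is dense by Theorem~\ref{thm:main}. The intersection of these countably many sets is residual. It has the stated property, because every model is a $C^1$ limit of such $f$, and the time-one maps then converge in $C^1$.
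\end{proof}

\begin{remark}
The phenomenon needs both updates to run at finite speed. For $\gamma=0$, which includes the VTCC, $F$ decreases strictly along nonconstant trajectories. If the weights are optimal at every instant, the positions obey $\dot x=x^*-x$. Theorem~\ref{thm:generic} applies to every fixed $\gamma$ between these two extremes.
\end{remark}

\section{Stability Analysis}

In this section, we show that Theorem~\ref{thm:main}(a) is false for the $C^1$ norm. The result also removes the hypothesis \eqref{eq:IIY} from \cite[Theorem 2]{IIY} for large swarms with positive $C^1$ targets.

\begin{theorem}\label{thm:stable}
Fix $\gamma>0$ and a positive $C^1$ density $\rho^\circ$ on $[0,1]$. There is $c>0$ such that, for all sufficiently large $n$ and all densities with $\|\rho-\rho^\circ\|_{C^1}\le c$, the equilibrium is exponentially stable and every trajectory that remains in $\calN_c$ converges to it.
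\end{theorem}

Below, $K$ and the constants in $O(\cdot)$ depend only on $\gamma$ and $\rho^\circ$. We first bound the damping from below.

\begin{proposition}\label{prop:damping}
If $c$ is small, $n$ is large, and $\|\rho-\rho^\circ\|_{C^1}\le c$, then $C\ge\gamma L/2$.
\end{proposition}
\begin{proof}
On the two cells adjacent to $s_j^*$, the oscillation of $\rho'$ is at most $\epsilon=2c+o(1)$. Averaging the Taylor expansion of $\rho$ over these cells gives
\begin{align*}
\frac1{n\Delta_j}=\rho_j-\frac{\rho'(s_j^*)\Delta_j}2+O\Big(\frac\epsilon n\Big),\qquad
\frac1{n\Delta_{j+1}}=\rho_j+\frac{\rho'(s_j^*)\Delta_{j+1}}2+O\Big(\frac\epsilon n\Big).
\end{align*}
It follows that
\begin{align*}
\mu_j-\tilde\mu_j&=\Delta_j^+\big(\rho_j^{-1}-n\Delta_j\big)+\Delta_{j+1}^-\big(\rho_j^{-1}-n\Delta_{j+1}\big)\\
&=\frac{\rho'(s_j^*)}{2\rho_j^2}\big(\Delta_{j+1}^-\Delta_{j+1}-\Delta_j^+\Delta_j\big)+O(\epsilon n^{-2}+n^{-3}).
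\end{align*}
Both products in the last parentheses equal $1/(2n^2\rho_j^2)+O(n^{-3})$. Hence $|\mu_j-\tilde\mu_j|\le2\gamma/n^2$ for small $c$ and large $n$. The claim follows from \eqref{eq:C} and $L\ge4n^{-2}I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Exponential stability follows from Propositions~\ref{prop:linear} and \ref{prop:damping}. For the second claim we use a Lyapunov function containing the gap $W-F$, a familiar device in min-max optimization~\cite{YKH}. Put $v=x-x^*$, $\psi=\phi-\phi^*$, $y=s-s^*$, and $r=b-x^*$. Write $m,p$ for $\hat m,\hat p$, and let $e=Em$ and $\tilde p_j=m_jy_j-p_j$. Define
\begin{align*}
\calE_0=W(x)-F(x,\phi)+\frac1{2\gamma}\|\psi\|^2 .
\end{align*}
By \eqref{eq:otcc} and \eqref{eq:W},
\begin{align*}
\dot\calE_0=\frac1nv^\top\dot x+\sum_ia_i\dot x_i^2-\gamma\|e\|^2+\sum_jm_j(\psi_{j+1}-\psi_j).
\end{align*}
Here $\dot x=r-v$, and \eqref{eq:boundary} gives
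\begin{align*}
\psi_{j+1}-\psi_j=(B^\top v)_j-g_jy_j+\tfrac12(v_{j+1}^2-v_j^2)-y_j(v_{j+1}-v_j).
\end{align*}
Summing by parts and using \eqref{eq:exact}, we obtain the identity
\begin{align}\label{eq:Edot}
\dot\calE_0=\sum_ia_ir_i^2-\sum_jg_jy_jm_j-\gamma\|e\|^2+v^\top E\tilde p+\sum_ie_iv_i\Big(\frac{v_i}2-r_i\Big).
\end{align}

For small $c$, the set $\calN_c$ is a compact subset of the state space. On it, $a_i\ge1/(2n)$ and all entries of $v,y,m,e,r$ are $O(c/n)$. Also $y_j=m_j/\rho_j+O(m_j^2)$, and both $p_j$ and $\tilde p_j$ equal $m_j^2/(2\rho_j)+O(|m_j|^3)$. Since $\|m\|\le n\|e\|/2$ and $\rho_j-\rho_{j-1}=O(1/n)$,
\begin{align*}
\|Bm\|\le K\|e\|,\qquad\|Ep\|+\|E\tilde p\|\le\frac{Kc}n\|e\|,\qquad\sum_jg_jy_jm_j\ge m^\top Mm-Kc\|e\|^2 .
\end{align*}
The vector $(a_ir_i)_i=Bm+Ep$ thus has norm $O(\|e\|)$ and entries $O(c/n^2)$. Using $|1/a_i-n|\le2n^2|e_i|$, we get
\begin{align*}
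\sum_ia_ir_i^2\le n\|Bm+Ep\|^2+2n^2\sum_i|e_i|(a_ir_i)^2\le n\|Bm\|^2+Kc\|e\|^2 .
\end{align*}
Substitution into \eqref{eq:Edot} yields
\begin{align*}
\dot\calE_0\le-m^\top Cm+Kc\|e\|^2+\frac{Kc}n\|v\|\|e\|,
\end{align*}
and $m^\top Cm\ge\gamma\|e\|^2/2$ by Proposition~\ref{prop:damping}. In addition, the derivative of $\|v\|^2$ is at most $\|r\|^2-\|v\|^2\le K_1n^2\|e\|^2-\|v\|^2$, with $K_1$ independent of $c$ and $n$. For small $c$, the function $\calE=\calE_0+\gamma\|v\|^2/(8K_1n^2)$ therefore satisfies
\begin{align*}
\dot\calE\le-\frac\gamma4\|e\|^2-\frac\gamma{16K_1n^2}\|v\|^2\quad\text{on }\calN_c .
\end{align*}
The right-hand side vanishes only at the equilibrium, and LaSalle's principle completes the proof.
\end{proof}

\section{Examples}

This section gives concrete consequences of the construction, first on an interval and then in higher dimensions.

\begin{proposition}\label{prop:chaos}
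Fix $\gamma>0$, and let $\rho$ belong to the residual subset of $\calP^0$ in Theorem~\ref{thm:generic}. Each of the following occurs for infinitely many $n$ at which \eqref{eq:IIY} holds:
\begin{enumerate}
\item[(i)] the OTCC has at least $l$ attracting periodic orbits, where $l$ is prescribed;
\item[(ii)] every trajectory from some nonempty open set of states has a positive Lyapunov exponent.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), take a model on $\bbB^1$ with $l$ hyperbolic sinks whose derivatives are distinct. For small $\delta$, the map $\Pi^N$ has $l$ attracting fixed points at which its derivatives have distinct spectral radii. They therefore lie on distinct periodic orbits.

For (ii), take a model on $\bbB^3$ that contains the suspension of Plykin's hyperbolic attractor~\cite{Plykin}, and multiply it by a large constant. Then $f^1$ maps a compact neighborhood $\mathcal U$ of the attractor into its interior. Its derivative maps a continuous field of closed unstable cones over $\mathcal U$ strictly into itself and expands their vectors by a factor of at least $3$. Over $\mathcal U\times\bbB^{\nu'}$, consider the cones of vectors $(X,Y)$ with $X$ in the unstable cone and $\|Y\|\le\|X\|$. For small $\delta$, the map $\Pi^N$ preserves this set and these cones, and it at least doubles $\|X\|$. Since the return times are bounded, every trajectory through this set has an exponentially growing tangent vector.
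\end{proof}

\begin{proposition}\label{prop:highd}
Fix a compact convex workspace with nonempty interior in $\bbR^d$, $d\ge2$, together with $\gamma>0$, a model $f$, and $\delta>0$. For every large $n$, there is a smooth positive density on the workspace for which the OTCC with $n$ robots simulates $f$ with accuracy $\delta$.
\end{proposition}
\begin{proof}
After translation and scaling, the segment $[0,1]\times\{0\}$ lies in the interior of the workspace. Take the one-dimensional system from the proof of Theorem~\ref{thm:main}(a), and append the equation $\dot\eta'=-\eta'$ on $\bbR^{n(d-1)}$. This product system still has the form \eqref{eq:normal}, with $A$ replaced by $\diag(A,-I)$. We fix $\varepsilon$ so that it satisfies Definition~\ref{def:sim}.

Modify the one-dimensional density $\rho$ near $0$ and $1$ so that it is smooth, nonnegative, and compactly supported in $(0,1)$, while keeping the masses and first moments of the end cells. The vector field in the tube does not change. Now use the density $\rho(y_1)r^{1-d}\chi(y'/r)$, where $\chi$ is an even, smooth, compactly supported density on $\bbR^{d-1}$.

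Let $x'$ collect the transverse coordinates of the robots. By the symmetry $x'\mapsto-x'$, the subspace $x'=0$ is invariant, and it carries the one-dimensional system. Near the tube in this subspace, the vector field is smooth. The $j$-th cell boundary is the hyperplane
\begin{align*}
y_1=s_j-\frac{y'^\top(x_{j+1}'-x_j')}{x_{j+1,1}-x_{j,1}}+O(\|x'\|^2),
\end{align*}
so the transverse linearization is $\dot x'=(-I+O(r^2))x'$, with the error bounded in $C^1$ along the tube. Put $x'=r'\eta'$. Letting first $r'\to0$ and then $r\to0$, we see that the vector field converges in $C^1$ to the product system. Hence Definition~\ref{def:sim} holds for suitable small $r$ and $r'$.

For small $r'$, the boundary hyperplanes cross the interior of the workspace and do not meet in it. The Lebesgue volumes and first moments of the cells are then $C^1$ on the tube. Adding a small positive constant to the density and renormalizing is therefore a $C^1$-small change of the vector field, and it makes the density positive.
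\end{proof}

\section{Conclusion}

We have shown that the stability conditions of \cite{IIY} cannot be upgraded to a guarantee of convergence. With any fixed gains and a generic positive continuous target on an interval, the OTCC simulates every model for suitable swarm sizes, although its only equilibrium is the global optimum and satisfies those conditions. Within a small multiple of the robot spacing from the optimum, the regularity threshold is exact: for large swarms, perturbations of a smooth target that are small in $C^\alpha$ with $\alpha<1$ can create arbitrary dynamics, whereas perturbations that are small in $C^1$ cannot.

The constructed oscillations have small amplitude, and we have not estimated the number of robots they require. It remains open whether large swarms with fixed gains converge globally for $C^1$ targets on an interval, and whether universal targets are generic in higher dimensions.

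\end{document}
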